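# Recovering the ordered errors in nonparametric regression under an arbitrary error distribution

Claude

*Autonomous unpublished manuscript*

**Abstract**

Differenced estimators of error variance can be built by first estimating the errors themselves. We ask how well the whole ordered sample of centred errors can be recovered when the errors are independent and identically distributed and nothing else is assumed about their law. The mean function lies in a Hölder ball of known order $\beta$ on $[0,1]^d$. The design is equidistant ($d=1$), or random with a density bounded above and away from zero. If each order statistic may be off by $j$ ranks, then, with $s=\beta/d$ and up to logarithmic factors, the minimax error in its value is $j^{-s}$ for $s\le1$ and $j^{-1}\min\{1,(n/j^4)^{(s-1)/3}\}$ for $s>1$. One vector of residuals attains this bound for all $j$ and every error law, and the lower bound holds for $1\le j\le n/\log^{11}n$. In particular, the empirical distribution of the centred errors is recovered in Lévy distance with minimax exponent $\min\{s/(s+1),\,3s/(4s+2)\}$. The residuals are defined by a nonconvex problem, for which no fast algorithm is claimed.

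*Keywords:* Error estimation; Lévy distance; Minimax rate; Order statistics; Residual empirical distribution

## 1. Introduction

Suppose that we observe

$$y_i=m(x_i)+\epsilon_i\qquad(i=1,\dots,n),\tag{1}$$

with design points $x_i\in[0,1]^d$, an unknown function $m$ of Hölder smoothness $\beta$, and independent errors $\epsilon_i$ with a common law $P$ and distribution function $F$. The benchmark for inference on $P$ is a statistician who sees the errors.

For the variance this benchmark is well understood. The differenced estimators of Rice (1984), Gasser et al. (1986) and Hall et al. (1990) miss it by a constant factor, while those of Hall and Marron (1990) and Tong and Wang (2005) reach it. Wang and Yu (2017) reach it by estimating each $\epsilon_i$ and treating the estimates as the errors. Among the reasons they give for estimating the variance are goodness of fit, outliers and detection limits. Without normality, these tasks depend on the quantiles of the errors and not just on their variance. This raises a more basic question: how well can the entire ordered sample of errors be recovered?

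A constant can be moved between $m$ and the errors, so we work with $e_i=\epsilon_i-\bar\epsilon$. Let $e_{(1)}\le\dots\le e_{(n)}$ be the ordered values, with $e_{(i)}=-\infty$ for $i<1$ and $e_{(i)}=\infty$ for $i>n$. An estimate $\hat e\in\mathbb R^n$ can be wrong in rank and in value. We measure both by

$$D_j(\hat e,e)=\min\{a\ge0:\ e_{(i-j)}-a\le\hat e_{(i)}\le e_{(i+j)}+a\ \text{ for } i=1,\dots,n\}.\tag{2}$$

Put $s=\beta/d$ and

$$\psi_n(j)=\begin{cases}j^{-s},&s\le1,\\[2pt] j^{-1}\min\{1,(n/j^4)^{(s-1)/3}\},&s>1.\end{cases}\tag{3}$$

Under the design condition of Section 3, we prove that $\psi_n(j)$ is the minimax order of $D_j$ over a Hölder ball and **all** laws $P$, up to logarithmic factors, for $1\le j\le n/\log^{11}n$. The law may have atoms, a singular part or no moments, and it may change with $n$. A single estimator serves for every $j$.

For example, with a Lipschitz mean on the line, the rank error times the value error is at most a power of $\log n$. With a twice continuously differentiable mean on the line, as in Wang and Yu (2017), individual normal errors are estimated at rate $n^{-2/5}$. We recover the empirical distribution of the centred errors at the Lévy rate $n^{-3/5}$, up to logarithms, whatever the error law. This is smaller than the sampling error $n^{-1/2}$.

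The closest earlier work concerns the residual empirical distribution. Akritas and Van Keilegom (2001), Müller et al. (2004, 2009) and Neumeyer and Van Keilegom (2010) obtained expansions with remainder $o_p(n^{-1/2})$ under moment conditions and a smooth error density. Efromovich (2005) matched the benchmark for estimating a smooth error density. Drees et al. (2019) treated irregular errors with a power law at an endpoint, using an estimator designed for that endpoint. We know of no published result that holds uniformly over all error laws at these rates, or that determines the trade-off between rank and value.

Section 2 explains the obstacle met by existing residuals. Section 3 gives the estimator and its upper bound, Section 4 the lower bound, and Section 5 the limitations. All proofs are in the Appendices.

Throughout, $\ell=\log n$. The positive constants $c,C,n_0$ may change from line to line. Unless stated otherwise they depend only on $\beta$, $d$, the Hölder radius $L$ and the design constant $A$. A box is a product of intervals contained in $[0,1]^d$, and a cube is a box with equal sides.

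## 2. Comments on the existing estimators of the errors

For $x_i=i/n$, the basic estimator of Wang and Yu (2017) is

$$\hat\epsilon_i=y_i-\frac1{2k}\sum_{0<|l|\le k}y_{i+l},\qquad k\to\infty,\quad k/n\to0 .$$

Take $m=0$ and errors uniform on $[-1,1]$. Then $\hat\epsilon_i=\epsilon_i+\xi_i$, where $\xi_i$ is independent of $\epsilon_i$ and has variance $1/(6k)$. By the central limit theorem,

$$\Pr(\hat\epsilon_i>1+k^{-1/2})=\tfrac12\,\mathrm E(\xi_i-k^{-1/2})_+\sim ck^{-1/2}.$$

So, on average, a fraction of order $k^{-1/2}$ of the estimates lies more than $k^{-1/2}$ beyond the support. This is of larger order than $n^{-1/2}$ for every admissible $k$. Higher-order bias correction does not address the problem, because there is no bias when $m=0$. The estimation noise itself blurs the edge of the distribution.

For a smooth density the blur has only a second-order effect, which is why the classical expansions hold. An edge can instead be used to estimate $m$ faster (Hall and Van Keilegom, 2009; Jirak et al., 2014; Drees et al., 2019). A general law, however, may have features of unknown shape, position and strength at many scales.

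The estimator below exploits the following alternative. A feature that is strong enough to be seen locally forces the fit to be accurate. A feature that is too weak to be seen can be blurred at little cost.

## 3. Estimation methodology

Let $r=\lceil\beta\rceil-1$ and

$$\|g\|_\beta=\max_{|\gamma|\le r}\|\partial^\gamma g\|_\infty+\max_{|\gamma|=r}\sup_{x\ne x'}\frac{|\partial^\gamma g(x)-\partial^\gamma g(x')|}{|x-x'|^{\beta-r}}.$$

All polynomials below have total degree at most $r$. We treat the design as fixed and impose one condition on it.

**Condition (D).** For every cube $J$, polynomial $\pi$ and interval $I$, the set $S=\{x\in J:\pi(x)\in I\}$ satisfies

$$A^{-1}n\,\mathrm{vol}(S)-A\ell\le\#\{i:x_i\in S\}\le An\,\mathrm{vol}(S)+A\ell .$$

For $d=1$ and $x_i=i/n$ this holds because $S$ is a union of a bounded number of intervals. In any dimension, it holds with probability at least $1-n^{-2}$ for a sample from a density bounded above and away from zero (Appendix A). The results then apply conditionally on such a design, provided it is independent of the errors.

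### 3.1. Error estimation

A *band* is a set $R=\{(x,y):x\in J,\ \pi_1(x)<y\le\pi_2(x)\}$, where $J$ is a box and $\pi_1,\pi_2$ are polynomials. For a candidate mean $g$ and error law $Q$, the observed and expected counts are

$$N(R)=\#\{i:(x_i,y_i)\in R\},\qquad N_{g,Q}(R)=\sum_{i=1}^nQ\{u:(x_i,g(x_i)+u)\in R\}.$$

Let $V=\binom{r+d}{d}$. Call $g$ *acceptable* if there is a probability law $Q$ such that

$$\sup_R\big|N(R)^{1/2}-N_{g,Q}(R)^{1/2}\big|\le2+\{(4d+4V+6)\log(2n+1)\}^{1/2}.\tag{4}$$

Let $\hat m$ be an acceptable function whose norm $\|\hat m\|_\beta$ is within 1 of the infimum over acceptable functions. Put $\hat m=0$ if none has finite norm. The estimated errors are the centred residuals

$$\hat e_i=y_i-\hat m(x_i)-\frac1n\sum_{l=1}^n\{y_l-\hat m(x_l)\}.\tag{5}$$

The construction uses $\beta$, but not $L$, $j$ or any knowledge of $P$.

Choosing the simplest function whose residuals pass a multiscale test is an idea of Davies and Kovac (2001). Fitting by making residuals look independent of the covariates goes back to Manski (1983). Compton and Valiant (2025) used square roots of interval counts for adaptive location estimation. The new point is that (4) nearly determines the ordered residuals, even when it determines $m$ poorly.

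**Theorem 1.** *Assume model (1), Condition (D) and $\|m\|_\beta\le L$, and let $P$ be any probability law on $\mathbb R$. For $n\ge n_0$, with probability at least $1-n^{-2}$,*

$$D_j(\hat e,e)\le C\ell^{4s+2}\,\psi_n(j)\qquad\text{for all }1\le j\le n .$$

*On the same event, the bound holds for the centred residuals of every acceptable $g$ with $\|g\|_\beta\le L+1$. Neither $C$ nor $n_0$ depends on $P$.*

For $\beta=2$ and $d=1$, we have $\psi_n(j)=n^{1/3}j^{-7/3}$ once $j\ge n^{1/4}$. At $j=n^{1/2}$, the size of ordinary sampling fluctuations in rank, the error in value is $n^{-5/6}$ up to logarithms.

**Remark 1.** For every $n$, the true $m$ is acceptable with probability at least $1-n^{-2}$. Suppose $L$ is known, and take the range of the $i$th ordered centred residual over all acceptable $g$ with $\|g\|_\beta\le L$. These ranges cover all the $e_{(i)}$ simultaneously with that probability. They involve no unknown constants, and Theorem 1 controls their endpoints.

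### 3.2. Distribution and variance estimation based on the estimated errors

Let $F_n$, $F_n^\circ$ and $\hat F_n$ be the empirical distribution functions of the $\epsilon_i$, the $e_i$ and the $\hat e_i$. The inequality $D_j(\hat e,e)\le a$ is equivalent to

$$F_n^\circ(t-a)-j/n\le\hat F_n(t)\le F_n^\circ(t+a)+j/n\qquad\text{for all }t.\tag{6}$$

The Lévy distance $d_L$ is obtained by making the horizontal and vertical tolerances equal. Put

$$\rho=\min\Big\{\frac{s}{s+1},\ \frac{3s}{4s+2}\Big\}.$$

**Corollary 1.** *Under the assumptions of Theorem 1, $d_L(\hat F_n,F_n^\circ)\le C\ell^{4s+2}n^{-\rho}$ with probability at least $1-n^{-2}$.*

Note that $\rho>1/2$ exactly when $\beta>d$. The same residuals also have the familiar efficient expansions.

**Corollary 2.** *Under the assumptions of Theorem 1, let $P$ be fixed, with mean zero and finite variance.*

*(a) If $\beta>d$ and $F$ is differentiable at the point $t$, then $\hat F_n(t)=F_n(t)+F'(t)\bar\epsilon+o_p(n^{-1/2})$.*

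*(b) If $\beta>d/2$, then $n^{-1}\sum\hat e_i^2=n^{-1}\sum\epsilon_i^2+o_p(n^{-1/2})$.*

Part (a) is the pointwise form of the expansion in Müller et al. (2004), with no regularity of $F$ required away from $t$. Part (b) shows that the estimator of variance is equivalent to the ideal one to first order.

## 4. Optimality of the trade-off

**Theorem 2.** *Assume Condition (D), and let $L>0$, $n\ge n_0$ and $1\le j\le n/\ell^{11}$. For every estimator $\tilde e\in\mathbb R^n$ there are a function $m$ with $\|m\|_\beta\le L$ and a law $P$ such that, in model (1),*

$$\Pr\{D_j(\tilde e,e)>c\,\ell^{-14s-5}\,\psi_n(j)\}\ge1/3 .$$

*The law $P$ depends on $n$ and $j$. It can be taken to have mean zero, an infinitely differentiable density and Gaussian tails.*

**Corollary 3.** *Assume Condition (D), $L>0$ and $n\ge n_0$. For every distribution function $\tilde F$ computed from the data, there are $m$ with $\|m\|_\beta\le L$ and a law $P$ such that $d_L(\tilde F,F_n^\circ)\ge c\,\ell^{-14s-5}n^{-\rho}$ with probability at least $1/3$.*

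The following heuristic explains the form of (3). An error of size $v$ in the fit can be confined to a region containing $k\approx nv^{1/s}$ observations. Suppose that an interval of length $v$ has probability $p$ and carries a ripple of mass $b\le p$. Within the region, a shift by $v$ goes unnoticed if $kp^2\lesssim1$, and the ripple goes unnoticed if $kb^2\lesssim p$.

Reversing the sign of the ripple moves the order statistics by $j=nb$ ranks, or by $vb/p$ in value. With $p=kb^2$ the change in value is $j^{-1}(k/n)^{s-1}$, subject to $1/b\le k\le\min(b^{-4/3},n)$. The smallest $k$ is worst when $s\le1$, and the largest is worst when $s>1$.

The difficulty is that weak evidence could accumulate over many regions. We prevent this with a ripple of narrow spectrum, whose sign is invisible to low-order correlations. Similar signals are least favourable in multi-reference alignment (Bandeira et al., 2020), and Wang et al. (2008) used moment matching to hide a rough mean in the noise. We pass from a few regions to the whole sample by an erasure argument in the spirit of information percolation (Polyanskiy and Wu, 2020).

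## 5. Discussion

Theorems 1 and 2 identify the powers of $n$ and $j$, but not the power of $\log n$. In particular, the centred errors can be matched to $o_p(n^{-1/2})$ in Lévy distance, uniformly over all laws, when $\beta>d$, and they cannot when $\beta<d$. The case $\beta=d$ remains open.

The bounds are worst-case statements, and the scale of the least favourable law varies with $n$ and $j$. A particular law may allow faster recovery.

Condition (D) excludes the regular lattice when $d\ge2$ and $\beta>1$, because a hyperplane can then contain many design points. Finally, (4) is not a convex constraint on $g$. We do not know whether the same accuracy is attainable in polynomial time, and we make no claim about performance in small samples.

## Appendix A. Three lemmas

The first lemma is a version of the relative deviation inequality of Vapnik and Chervonenkis that does not need identical distributions.

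**Lemma 1.** *Let $Z_1,\dots,Z_n$ be independent and $N(S)=\#\{i:Z_i\in S\}$. Let $\mathcal C$ be a countable class of sets that picks out at most $\Pi$ subsets from any $2n$ points. Then, for $t>0$,*

$$\Pr\Big\{\sup_{S\in\mathcal C}|N(S)^{1/2}-(\mathrm EN(S))^{1/2}|>2+t\Big\}\le3\Pi \exp(-t^2/2).$$

*Proof.* Let $N'$ count an independent copy $Z_1',\dots,Z_n'$. For a fixed set with $\mathrm EN>0$,
$$\mathrm E\{N'^{1/2}-(\mathrm EN)^{1/2}\}^2\le\mathrm{var}(N)/\mathrm EN\le1 .$$
So for each set, $N'^{1/2}$ is within 2 of $(\mathrm EN)^{1/2}$ with probability at least $3/4$. The probability in the lemma is therefore at most $\frac43\Pr\{\sup|N^{1/2}-N'^{1/2}|>t\}$.

Now $|N^{1/2}-N'^{1/2}|\le|N-N'|/(N+N')^{1/2}$. Condition on the pairs $\{Z_i,Z_i'\}$ and swap each pair at random. By Hoeffding's inequality, for each of the at most $\Pi$ subsets this ratio exceeds $t$ with probability at most $2\exp(-t^2/2)$. ∎

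Boxes pick out at most $(2n+1)^{2d}$ subsets of $2n$ points. The sets $\{y\le\pi(x)\}$ have VC dimension at most $V$, so they pick out at most $(2n+1)^V$ subsets by Sauer's lemma. Thus $\Pi\le(2n+1)^{2d+2V}$ for bands. It suffices to use countably many bands, since polynomials can be approximated from above by ones with rational coefficients. Hence $(m,P)$ satisfies (4) with probability at least $1-n^{-2}$. The same lemma, applied to the sets in Condition (D), proves the assertion about random designs.

**Setting for the rest of Appendices A–C.** The argument is now deterministic. Assume that $(m,P)$ and $(\hat m,Q)$ both satisfy (4) and that $\|\hat m\|_\beta\le L+1$. No other property of $\hat m$ is used. Let $G$ be the distribution function of $Q$.

For any two measures $N',N''$ among $N$, $N_{m,P}$ and $N_{\hat m,Q}$, any band $R$ and any fixed $\omega>1$,

$$|N'(R)-N''(R)|\le C\{(\ell N''(R))^{1/2}+\ell\},\qquad N'(R)\le\omega N''(R)+C_\omega\ell.\tag{A.1}$$

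By taking limits, this also holds with $\pi_1=-\infty$. Put

$$\Delta=m-\hat m,\qquad w=\max\Delta-\min\Delta,\qquad B=4L+2 .$$

Then $w\le B$, and we may assume $w>0$. For $0<v\le B$ let

$$h_v=(v/B)^{1/\beta},\qquad\delta_v=\frac{\ell}{nh_v^d}=\frac\ell n\Big(\frac Bv\Big)^{1/s}.$$

For a cube $J$, let $n_J$ be its number of design points and $\nu_J$ the empirical law of the values $\Delta(x_i)$, $x_i\in J$. Two facts are used repeatedly.

- On a cube of side at most $h_v$, each of $m,\hat m,\Delta$ is within $Cv$ of a Taylor polynomial.
- If $J$ has side $h\ge ch_v$ and $\delta_v$ is small enough, then (D) gives $n_J\asymp nh^d$ and $\ell/n_J\le C\delta_v$.

**Lemma 2.** *There is a number $0\le v_*\le\min(B,Cw)$ such that, on every cube of side $\theta h_v$ with $0<\theta\le1$,*

$$\operatorname{osc}\Delta\le C\theta^{\min(\beta,1)}\max(v,v_*).\tag{A.2}$$

*If $\beta\le1$, then $v_*=0$. If $\beta>1$, there is a cube $J_*$ of side $c_0h_{v_*}$, where $c_0\le1$ is a constant, on which one first partial derivative of $\Delta$ has modulus at least $v_*/(2h_{v_*})$.*

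*Proof.* For $\beta\le1$, (A.2) is the Hölder condition. For $\beta>1$, let $\Lambda=\max_l\|\partial_l\Delta\|_\infty\le B$ and define $v_*$ by $v_*/h_{v_*}=\Lambda$. The oscillation is at most $d\Lambda\theta h_v$. Since both $h_v$ and $v/h_v$ increase with $v$, (A.2) follows.

Take a cube of side $h_{v_*}$ containing a point where some $|\partial_l\Delta|$ equals $\Lambda$, and rescale it to the unit cube. The function $\partial_l\Delta/\Lambda$ is bounded by 1. Its top Hölder seminorm, of order $\beta-1$, is also at most 1, because $\Lambda=Bh_{v_*}^{\beta-1}$. Such functions are uniformly equicontinuous, since their Taylor polynomials are bounded and so have bounded coefficients. This gives $J_*$. Crossing $J_*$ in direction $l$ shows that $w\ge c_0v_*/2$. ∎

**Lemma 3.** *For all $t$, both $F(t+w)-F(t-w)$ and $F_n(t+w)-F_n(t-w)$ are at most $C\delta_w^{1/2}$.*

*Proof.* We may assume that $\delta_w$ is small. Take cubes $J,J'$ of side $\theta h_w$ containing a minimiser and a maximiser of $\Delta$, respectively. For a small constant $\theta$, on each cube $\Delta$ varies by at most $w/8$, and $\hat m$ is within $w/8$ of a polynomial.

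Write $t'=t-\min\Delta$. Apply (A.1) on $J$ to the region below a polynomial lying between $\hat m+t-w/4$ and $\hat m+t$. Apply it on $J'$ to the region below one lying between $\hat m+t$ and $\hat m+t+w/4$. This gives

$$F(t'-3w/8)-C\delta_w^{1/2}\le G(t)\le F(t'-5w/8)+C\delta_w^{1/2}.$$

So $F$ increases by at most $C\delta_w^{1/2}$ over any distance $w/4$, which proves the first claim.

For the second, partition $[0,1]^d$ into cubes of side between $h_w/2$ and $h_w$. On each, the set $\{|y-m(x)-t|\le w\}$ lies in a band contained in $\{|y-m(x)-t|\le Cw\}$. Apply (A.1) and the first claim, and sum over the cubes. ∎

## Appendix B. Local linearity of the error distribution

The next lemma is the core of the proof. It shows that two acceptable fits can differ by $w$ only if $F$ is nearly linear on every interval of length $2w$. A perturbation with mean zero then has little effect on the distribution.

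Let $\bar\Delta=n^{-1}\sum\Delta(x_i)$. Let $F_n^*$ be the empirical distribution function of $\epsilon_i+\Delta(x_i)-\bar\Delta=\hat e_i+\bar\epsilon$, and put

$$p(t)=\frac{F(t+w)-F(t-w)}{2w}.$$

**Lemma 4.** *Let $n\ge n_0$, and suppose that $a,b>0$ satisfy*

$$\ell a\le w,\qquad wb\le a,\qquad v\delta_v\le ab\quad(a\le v\le w).\tag{B.1}$$

*There is a constant $C_0\ge1$ such that, for all $t$ and all $|u|\le w$,*

$$|F_n^*(t)-F_n(t+u)+u\,p(t)|\le C_0\ell^2\{b+a\,p(t)\}.\tag{B.2}$$

*Proof.* By (B.1), $\delta_a\le b\le1/\ell$. Hence the counting fact of Appendix A applies at all scales $v\ge a$, and $\log(w/a)\le C\ell$. Put $\eta(t)=b+ap(t)$. Write $I^{[v]}$ for the interval $I$ enlarged by $v$ at both ends.

Call $\Delta$ *steep* if $\beta>1$ and the side of $J_*$ is at least $h_a$. In that case put $z=\min(v_*,w)$, and otherwise put $z=a$. In both cases $a\le z\le w$ and $v_*\le Cz$.

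**Step 1: local bounds on $P$.** Let $J$ have side between $h_a/2$ and $h_a$. Some band lies between the sets $\{x\in J,\ y-m(x)\in I\}$ and $\{x\in J,\ y-m(x)\in I^{[Ca]}\}$. By (A.1),
$$P(I)\le\omega^{1/2}\int Q(I^{[Ca]}+u)\,\nu_J(du)+C_\omega b .$$
Exchange the roles of $(m,P)$ and $(\hat m,Q)$ on a second cube $J'$, and substitute:

$$P(I)\le\omega\iint P(I^{[Ca]}+u-u')\,\nu_J(du)\,\nu_{J'}(du')+C_\omega b.\tag{B.3}$$

By subdivision and averaging, (B.3) holds for any two cubes of side at least $h_a$.

Let $z_0$ be $a$ plus the largest oscillation of $\Delta$ on a cube of side $h_a$. By (A.2), $z_0\le Cz$. Also $z_0/w\to0$ uniformly, because $h_a\le\ell^{-1/\beta}h_w$. Since $\Delta$ is continuous, every $u\in[-w,w]$ is a difference of two of its values. Choosing $J,J'$ of side $h_a$ around the two points gives

$$P(I)\le\omega P(I^{[Cz_0]}+u)+C_\omega b\qquad(|u|\le w).\tag{B.4}$$

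Fix an integer $M$ and let $|t'-t|\le Mw$. Split $(t'-w,t'+w]$ into halves. Move the centre of each half to $t$ by $M+1$ applications of (B.4), with $\omega^{M+1}=2$. For large $n$ the enlarged halves lie in $(t-w,t+w]$, so $p(t')\le4p(t)+C_Mb/w$. As $a/w\le1/\ell$, it follows that

$$\eta(t')\le4\eta(t)\qquad(|t'-t|\le Mw,\ n\ge n_0(M)).\tag{B.5}$$

The factor 4 does not depend on $M$. Only finitely many constants $M$ are used below.

We next show that, for intervals $I\subset[t-Cw,t+Cw]$,

$$P(I)\le C(|I|+a)\,\eta(t)/a.\tag{B.6}$$

Averaging (B.4) over $u\in[-w,w]$ and using (B.5) gives the weaker bound

$$P(I)\le C(|I|+z)\,\eta(t)/a.\tag{B.7}$$

This is (B.6) unless $\Delta$ is steep.

In the steep case, the derivative bound in Lemma 2 shows that $\{x\in J_*:\Delta(x)\in I\}$ occupies at most a fraction $C|I|/z$ of the volume of $J_*$. Partition $J_*$ into cubes of side between $h_a/2$ and $h_a$. On each, approximate $\Delta$ within $Ca$ by a polynomial and apply (D). Since $\delta_a\le b\le a/w\le a/z$, summation gives

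$$\nu_{J_*}(I)\le C(|I|+a)/z+C\delta_a\le C(|I|+a)/z.\tag{B.8}$$

The support of $\nu_{J_*}$ has diameter at most $Cz$. For $|I|\le z$, (B.3) with $J=J'=J_*$ and Fubini's theorem therefore yield
$$P(I)\le C\,\frac{|I|+a}{z}\,P(I^{[Cz]})+Cb .$$
Bounding $P(I^{[Cz]})$ by (B.7) proves (B.6) for such $I$. Longer intervals are split into pieces.

**Step 2: regions between curves.** Let $N'$ be either $N$ or $N_{\hat m,Q}$, and define

$$T_J(g)=n_J^{-1}(N'-N_{m,P})\{(x,y):x\in J,\ y\le g(x)\}.$$

Let $a\le v\le w$, and let $J$ have side at least $ch_v$. Let each of $g_1,g_2$ be $m$ or $\hat m$ plus a constant, with $|g_1-g_2|\le Cv$ and $|g_1-m-t|\le Cw$ on $J$. We claim that

$$|T_J(g_1)-T_J(g_2)|\le C\ell\,\eta(t).\tag{B.9}$$

By subdivision we may assume that the side of $J$ is at most $h_v$. Halve the sides repeatedly, put $v_l=2^{-l\beta}v$, and stop at the last level $l$ with $v_l\ge a$. There are at most $C\ell$ levels. For $g\in\{g_1,g_2\}$, let $g^{(l)}$ be its piecewise Taylor approximation on the cubes of level $l$, so that $|g-g^{(l)}|\le Cv_l$.

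Suppose a band $R$ over a level-$l$ cube $J'$ lies within $Cv_l$ of $g$. By (B.6), $N_{m,P}(R)\le Cn_{J'}v_l\eta(t)/a$. Then (A.1) and (B.1) give

$$\frac{|(N'-N_{m,P})(R)|}{n_{J'}}\le C\Big\{\Big(\frac{v_l\delta_{v_l}\eta(t)}a\Big)^{1/2}+\delta_{v_l}\Big\}\le C\{(b\eta(t))^{1/2}+b\}\le C\eta(t).$$

The region between two polynomials consists of two bands. Averaging over the cubes of a level therefore gives
$$|T_J(g^{(l)})-T_J(g^{(l-1)})|\le C\eta(t),\qquad|T_J(g_1^{(0)})-T_J(g_2^{(0)})|\le C\eta(t).$$
At the last level, the region between $g$ and $g^{(l)}$ over $J'$ lies in a band of height $Ca$. Both measures give this band mass at most $Cn_{J'}\eta(t)$. Summing over levels proves (B.9).

For $N'=N_{\hat m,Q}$ we record the identities

$$T_J(\hat m+t)=G(t)-(F*\nu_J)(t),\qquad T_J(m+t)=\int G(t+u)\,\nu_J(du)-F(t).\tag{B.10}$$

**Step 3: second differences.** For a bounded function $H$, put $\nabla_uH(t)=H(t+u)-H(t)$ and

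$$\|H\|=\sup_t\frac{|H(t)|}{\eta(t)},\qquad S_v(H)=\sup_{|u|,|u'|\le v}\|\nabla_u\nabla_{u'}H\| .$$

Both are finite because $\eta\ge b$. Let $|\mu|$ denote the total variation norm of a signed measure. By (B.5), $\|H*\mu\|\le4|\mu|\,\|H\|$ whenever $\mu$ is supported in $[-Mw,Mw]$. In particular, for $v\le w$ we have $S_v(H)\le16\|H\|$ and, by telescoping, $S_{4v}(H)\le64S_v(H)$.

For $v\le4w$, let $H_0$ be $H$ minus its chord on $[t-v,t+v]$. Take a point of this interval and reflect the nearer endpoint about it. The resulting second difference gives $2\sup|H_0|\le\sup|H_0|+4S_v(H)\eta(t)$. Hence

$$\sup_{[t-v,t+v]}|H_0|\le4S_v(H)\,\eta(t),\tag{B.11}$$

which is an elementary case of the inequality of Whitney (1957). Consequently, if $v\le w$ and $\kappa$ is a probability law on $[-4v,4v]$ with mean zero, then

$$\|H*\kappa-H\|\le CS_v(H).\tag{B.12}$$

**Step 4: one nearly linear average at each scale.** We claim that for each $v\in[z,w]$ there is a probability law $\kappa_v$ on $[-2v,2v]$, with mean zero, such that

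$$S_v(F_v)\le C\ell,\qquad\text{where }F_v=F*\kappa_v.\tag{B.13}$$

Choose $x,x'$ with $\Delta(x')-\Delta(x)=v$, and put $t_0=\Delta(x)$. By (A.2), for a small constant $\theta$ there are cubes $J\ni x$ and $J'\ni x'$ of side $\theta h_v$ on which $\Delta$ varies by at most $v/4$. Let
$$H(t)=(F*\nu_J-F*\nu_{J'})(t_0+t).$$
Apply (B.9) on both cubes to $\hat m+t_0+t+u$ and $\hat m+t_0+t$, and subtract. By (B.10) the terms involving $G$ cancel, leaving $\|\nabla_uH\|\le C\ell$ for $|u|\le v$.

Now $H=\chi*P$, where $\chi(t)=(\nu_J-\nu_{J'})(-\infty,t_0+t]$. The function $\chi$ is nonnegative, vanishes outside $[-v/4,5v/4]$ and has integral at least $v/2$. If $\kappa$ has density $\chi/\int\chi$, then $F*\kappa$ has density $H/\int\chi$. Integrating $\nabla_uH$ over an interval of length at most $v$ gives $S_v(F*\kappa)\le C\ell$. Translating $\kappa$ to have mean zero proves (B.13).

We have no control over the shapes of these kernels, but convolutions commute. If $v,v'\in[z,w]$ and $v/2\le v'\le v$, then

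$$F_v-F_{v'}=(F_v-F_v*\kappa_{v'})+(F_{v'}*\kappa_v-F_{v'}).$$

By (B.12) and (B.13), each term has norm at most $C\ell$. Summing over at most $C\ell$ scales gives

$$\|F_w-F_z\|\le C\ell^2.\tag{B.14}$$

**Step 5: the finest scale.** We show that $\|F-F_z\|\le C\ell$. If $z=a$, this follows from (B.6). So suppose that $\Delta$ is steep, and write $\nu=\nu_{J_*}$.

For $u$ in the support of $\nu$, apply (B.9) on $J_*$ with $v=z$, $g_1=m+t$ and $g_2=\hat m+t+u$. Integrate over $\nu(du)$. By (B.10), $G$ cancels again, and
$$\|F*\lambda_0-F\|\le C\ell,$$
where $\lambda_0$ is the law of the difference of two independent draws from $\nu$.

Let $\lambda$ be the convolution of $\lambda_0$ with the uniform law on $[-a,a]$. By (B.6) we still have $\|F*\lambda-F\|\le C\ell$. By (B.8), $\lambda$ has a density bounded by $C/z$ and is supported in $[-Cz,Cz]$.

For an integer $K\ge1$ put $\mu_K=\lambda^{*K}-\lambda^{*K}*\kappa_z$. We claim that $|\mu_K|\le CK^{-1/4}$. To see this, rescale so that $z=1$. The set $\{|u|\le C:1-\cos\xi u\le\varepsilon^2\min(\xi^2,1)\}$ has length $O(\varepsilon)$, uniformly in $\xi\ne0$. Since the symmetrisation of $\lambda$ has a bounded density, the characteristic function satisfies
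$$|\hat\lambda(\xi)|^2\le1-c\min(\xi^2,1).$$
Also $\int|\hat\lambda|^2\le C$. By Plancherel's theorem, the density of $\mu_K$ has squared $L^2$ norm at most
$$C\int|\hat\lambda(\xi)|^{2K}\min(\xi^2,1)\,d\xi\le CK^{-3/2}.$$
Its support has length at most $CK$, so the claim follows from the Cauchy–Schwarz inequality.

Fix a constant $K$ with $|\mu_K|\le1/8$, and put $H=F-F*\lambda^{*K}$. Telescoping gives $\|H\|\le C\ell$. From the identity
$$F=F_z+H-H*\kappa_z+F*\mu_K$$
we obtain $S_z(F)\le C\ell+\frac12S_z(F)$. Thus $S_z(F)\le C\ell$, and (B.12) gives $\|F-F_z\|\le C\ell$.

**Step 6: conclusion.** Steps 4 and 5 give $S_w(F)\le S_w(F_w)+16\|F-F_w\|\le C\ell^2$. The chord of $F$ on $[t-w,t+w]$ has slope $p(t)$, so (B.11) yields

$$|F(t+u)-F(t)-up(t)|\le C\ell^2\eta(t)\qquad(|u|\le w).\tag{B.15}$$

Apply (B.9) with $N'=N$, $J=[0,1]^d$, $v=w$, $g_1=\hat m+\bar\Delta+t$ and $g_2=m+t+u$:

$$\Big|F_n^*(t)-F_n(t+u)-\frac1n\sum_iF\{t+\bar\Delta-\Delta(x_i)\}+F(t+u)\Big|\le C\ell\eta(t).$$

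The numbers $\bar\Delta-\Delta(x_i)$ lie in $[-w,w]$ and sum to zero. Substituting (B.15) proves (B.2). ∎

## Appendix C. Proof of Theorem 1

Work on the event that $(m,P)$ satisfies (4). There $\|\hat m\|_\beta\le L+1$, so the setting of Appendix A applies. Fix $j$, and put $b=j/(C_1n\ell^2)$ for a large constant $C_1$. Define

$$a=B\Big(\frac\ell{nb}\Big)^s\quad(s\le1),\qquad a=\frac{B\ell}{nb}\min\Big\{1,\Big(\frac{\ell}{nb^{4/3}}\Big)^{s-1}\Big\}\quad(s>1).$$

Then $\ell^2a\le C\ell^{4s+2}\psi_n(j)$, so it suffices to prove $D_j\le C_0\ell^2a$. Always $D_j\le\max_i|\hat e_i-e_i|\le w$, so we may assume $w>C_0\ell^2a$. This forces $a<B$, hence $nb>\ell$, and hence $\delta_w\le\delta_a\le b\le1$.

Put
$$a'=\max\{a,\ wb\,\delta_w^{-1/2}\}.$$
Then $wb\le a'$. We check that $v\delta_v\le a'b$ for $a'\le v\le w$, using $v\delta_v=(B\ell/n)(v/B)^{1-1/s}$.

- If $s\le1$, this function is nonincreasing, so $v\delta_v\le a\delta_a\le ab$.
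- If $s>1$ and $\delta_w\le b^{4/3}$, then $v\delta_v\le w\delta_w\le wb^2\delta_w^{-1/2}\le a'b$.
- If $s>1$ and $\delta_w>b^{4/3}$, then $(w/B)^{1/s}\le\min\{1,\ell/(nb^{4/3})\}$, so $v\delta_v\le w\delta_w\le ab$.

The pair $(F_n^*,F_n)$ is the pair $(\hat F_n,F_n^\circ)$ translated by $\bar\epsilon$, so it can be used in (6). There are three cases.

*Case 1: $a'=a$.* Lemma 4 applies. With $u=\pm u_0$, where $u_0=C_0\ell^2a<w$, the terms in $p(t)$ cancel and
$$F_n(t-u_0)-C_0\ell^2b\le F_n^*(t)\le F_n(t+u_0)+C_0\ell^2b .$$
For $C_1\ge C_0$ this gives $D_j\le u_0$.

*Case 2: $a<a'\le w/\ell$.* Lemma 4 applies to $(a',b)$, and Lemma 3 gives $a'p(t)\le Cb$. Taking $u=0$ yields $|F_n^*-F_n|\le C\ell^2b\le j/n$ for $C_1$ large. Hence $D_j=0$.

*Case 3: $a'>w/\ell$.* Then $a'>a$, so $\delta_w^{1/2}<\ell b$. By Lemma 3,
$$|F_n^*(t)-F_n(t)|\le F_n(t+w)-F_n(t-w)\le C\ell b\le j/n,$$
and again $D_j=0$.

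The event does not depend on $j$ or on the choice of acceptable function, so the proof is complete. ∎

## Appendix D. Proof of Theorem 2

The notation of Appendices A–C is not used here, except that $|\cdot|$ still denotes total variation. All limits are uniform in $j$.

**Step 1: two mixtures.** Put $b=j\ell^{10}/n\le1/\ell$ and

$$k=1/b\quad(s\le1),\qquad k=\min\{b^{-4/3},\,n\ell^{-10}\}\quad(s>1).$$

In both cases $1/b\le k\le b^{-4/3}$ and $\ell\le k\le n\ell^{-10}$. Define

$$h=(k/n)^{1/d},\qquad u=kb^2\ell^{-5},\qquad\theta=(kb)^{-1}\ell^{-2},\qquad q=\lceil\ell\rceil .$$

Then

$$u\le k^{-1/2}\ell^{-5},\qquad\theta\le\ell^{-2},\qquad k\theta^2u=\ell^{-9},\qquad\theta u=b\ell^{-7},\qquad u^2=o(\theta).\tag{D.1}$$

Let $\varphi$ be the standard normal density and $\operatorname{sinc}y=\sin(y)/y$. Put

$$g(y)=\theta\sin(y/u)\operatorname{sinc}^2\{y/(4qu)\},\qquad f_\pm=\varphi\,(1\pm g).$$

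Since $g$ is odd and $|g|\le\theta$, both $f_\pm$ are densities. We have $\int g^2\le C\theta^2qu$. Moreover, $g$ is the Fourier transform of a complex measure of total variation at most $\theta$, supported on

$$\big||\xi|-1/u\big|\le1/(2qu).\tag{D.2}$$

Choose a smooth $\chi\ge0$ supported in $(-1,1)^d$ with $\sum_{\iota\in\mathbb Z^d}\chi(\cdot-\iota)=1$. Let the $\alpha_\iota$ be independent $N(0,u^2\ell^4)$ variables, each conditioned on $|\alpha_\iota|\le u\ell^3$, and put
$$\mu(x)=\sum_\iota\alpha_\iota\,\chi(x/h-\iota).$$

The two mixtures have mean function $\sigma\mu$ and errors $\sigma\epsilon_i$, where the $\epsilon_i$ have density $f_\pm$ and $\sigma$ is defined by

$$\sigma u\ell^3=c_1h^\beta.\tag{D.3}$$

For a small constant $c_1$, we have $\|\sigma\mu\|_\beta\le L/2$. By (D.2), the mean of $f_\pm$ has modulus
$$\Big|\int\varphi g'\Big|\le(2/u)\exp\{-1/(8u^2)\}\le u .$$
So the mean of the errors can be moved into the regression function without leaving the ball of radius $L$. This changes neither the data nor the centred errors.

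From now on divide the data by $\sigma$, and let $M^\pm$ be their two mixture laws. Steps 2 and 3 show that $|M^+-M^-|\to0$.

**Step 2: a few cells.** The lattice $h\mathbb Z^d$ cuts $[0,1]^d$ into at most $n$ cells. By (D), each holds at most $Ck$ design points. The data in a cell depend on $\alpha$ only through its $2^d$ corners. For a set $S$ of at most $q$ cells, let $M_S^\pm$ be the marginal laws of the data in $S$. We claim that

$$|M_S^+-M_S^-|\le\exp(-c\ell\log\ell).\tag{D.4}$$

Remove the truncation of the at most $2^dq$ corner variables, at a cost of at most $Cq\exp(-\ell^2/2)$. Their average $\bar\alpha$ is then normal, with variance at least $cu^2\ell^3$, and is independent of the differences $\alpha_\iota-\bar\alpha$. Condition on these differences and subtract their contribution from the data. Because the translates of $\chi$ sum to one, we are left with $y_i=\bar\alpha+\epsilon_i$ for $n'\le Cqk$ observations. The two densities differ by

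$$2\sum_{T:\ |T|\text{ odd}}\mathrm E_{\bar\alpha}\Big[\prod_{i=1}^{n'}\varphi(y_i-\bar\alpha)\prod_{i\in T}g(y_i-\bar\alpha)\Big],$$

where $T$ runs over subsets of $\{1,\dots,n'\}$.

For fixed $\bar\alpha$, the products over different $T$ are orthogonal under the normal law. By (D.1), $n'\int\varphi g^2\le Cq^2k\theta^2u\le1$. Hence the terms with $|T|>q$ together have $L^1$ norm at most
$$2\Big(\sum_{l>q}1/l!\Big)^{1/2}\le2(q!)^{-1/2}.$$

If $|T|\le q$ is odd, (D.2) shows that $\prod_{i\in T}g(y_i-\bar\alpha)$, as a function of $\bar\alpha$, has spectrum in $|\xi|\ge1/(2u)$. Its spectral measure has total variation at most 1. Under standard normal errors, the posterior of $\bar\alpha$ is normal with variance at least
$$\{Cqk+C/(u^2\ell^3)\}^{-1}\ge cu^2\ell^3 .$$
The posterior mean of the product is therefore at most $\exp(-c\ell^3)$ in modulus, for every $y$. This bounds the $L^1$ norm of the corresponding term. There are at most $(n+1)^q\le\exp(C\ell^2)$ such terms, and (D.4) follows.

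**Step 3: all cells.** For a cell $J$, let $P_{J,\alpha}^\pm$ be the law of its data given $\alpha$. Let $\Phi_J$ be the standard normal law of the same dimension, and put $\mathcal L=dP^\pm_{J,\alpha}/d\Phi_J$. With $t=\ell^2$, $\mu_i=\mu(x_i)$ and $Z\sim N(0,1)$,

$$\mathrm E_{\Phi_J}\mathcal L^{-t}=\prod_{x_i\in J}\exp\{t(t+1)\mu_i^2/2\}\ \mathrm E\big[1\pm g\{Z-(t+1)\mu_i\}\big]^{-t}.$$

Since $t\theta\le1$, we have $(1\pm g)^{-t}\le1\mp tg+Ct^2g^2$. By (D.2), every translate of $g$ has normal expectation at most $\exp\{-1/(8u^2)\}$ in modulus. Using (D.1),

$$\log\mathrm E_{\Phi_J}\mathcal L^{-t}\le Ck\big[t^2u^2\ell^6+t\exp\{-1/(8u^2)\}+t^2\theta^2qu\big]\le C .$$

Put $\varrho=3^{-d}\exp(-3)$. Markov's inequality gives $\Phi_J(\mathcal L<1-\varrho)\le C(1-\varrho)^{\ell^2}$. For large $n$ we can therefore write

$$P^\pm_{J,\alpha}=(1-\varrho)\Phi_J+\varrho R^\pm_{J,\alpha},\tag{D.5}$$

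where $R^\pm_{J,\alpha}$ is a signed measure of mass 1 with $|R^\pm_{J,\alpha}|\le1+1/n$.

Declare each cell open independently with probability $\varrho$, and call two cells adjacent if they share a corner. Different open clusters depend on disjoint sets of the $\alpha_\iota$. Expanding the product of (D.5) over all cells thus gives

$$M^\pm=\mathrm E\Big[\bigotimes_{J\text{ closed}}\Phi_J\ \otimes\bigotimes_{\text{open clusters }K}R_K^\pm\Big],\qquad R_K^\pm=\mathrm E_\alpha\bigotimes_{J\in K}R^\pm_{J,\alpha}.$$

At most $3^{dq}\exp(q)$ connected sets of $q$ cells contain a given cell. So the probability that some cluster has more than $q$ cells is at most $n\exp(-2q)\le1/n$.

For a cluster with at most $q$ cells, solve (D.5) for $R^\pm_{J,\alpha}$ and expand again. By (D.4),
$$|R_K^+-R_K^-|\le(2/\varrho)^q\exp(-c\ell\log\ell).$$
Every product of the measures above has total variation at most $(1+1/n)^n<3$. Replacing the clusters one at a time gives

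$$|M^+-M^-|\le6/n+3n(2/\varrho)^q\exp(-c\ell\log\ell)\to0.\tag{D.6}$$

**Step 4: an accurate estimator would reveal the sign.** Let $I=(0,\pi u]$ and $\gamma=\int_I\varphi g$, so that $\gamma\asymp\theta u$. Define a test that chooses the plus sign when more than $n\int_I\varphi$ of the numbers $\tilde e_i+\bar y$ fall in $I$.

Note that $e_i+\bar y=\epsilon_i+\bar\mu$, where $\bar\mu=n^{-1}\sum\mu(x_i)$. This is an average of the $\alpha_\iota$ with weights at most $Ck/n$. Hence $\mathrm E\bar\mu^2\le Cu^2\ell^4k/n=o(u^2)$.

Let $I'$ be $I$ either enlarged or shrunk by $\gamma/10$ at both ends. If $D_j(\tilde e,e)\le\gamma/10$, then by (6) the test count lies between the numbers of $\epsilon_i+\bar\mu$ in the two intervals $I'$, up to $2j$. We compare the relevant quantities with $n\gamma$.

- By (D.1), $j=nb\ell^{-10}=o(n\gamma)$.
- Given $\alpha$, the two counts are binomial, with standard deviations $O\{(nu)^{1/2}\}$. This is $o(n\gamma)$, because $n\theta^2u=\ell^{-9}n/k\ge\ell$.
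- Since $f_\pm\le1$, the integral $\int_{I'}f_\pm$ is within $\gamma/5$ of $\int_I\varphi\pm\gamma$.
- When $|\bar\mu|\le u$, shifting $I'$ by $\bar\mu$ changes its probability by $O(u^3+\theta|\bar\mu|)$, which is $o_p(\gamma)$.

So, outside an event of probability $o(1)$, the test is correct whenever $D_j(\tilde e,e)\le\gamma/10$. By (D.6), its two error probabilities sum to at least $1-o(1)$. Therefore, for one sign and some value of $\alpha$, we have $\Pr(D_j>\gamma/10)\ge1/3$.

In the original units, (D.3) shows that the threshold is

$$\sigma\gamma/10\ge c\,\theta h^\beta\ell^{-3}=c\,\ell^{-5}(nb)^{-1}(k/n)^{s-1}.$$

For $s\le1$ this equals $c\ell^{-5-10s}\psi_n(j)$. For $s>1$ we have $k/n\ge\ell^{-40/3}\min\{1,(n/j^4)^{1/3}\}$, so it is at least $c\ell^{-15-40(s-1)/3}\psi_n(j)$. Both are at least $c\ell^{-14s-5}\psi_n(j)$. ∎

## Appendix E. Proofs of the corollaries

*Corollaries 1 and 3.* Take $j=\lceil n^{1-\rho}\rceil$, so that $\psi_n(j)\asymp j/n\asymp n^{-\rho}$. By (6), $d_L(\hat F_n,F_n^\circ)\le\max(D_j,j/n)$, and Corollary 1 follows from Theorem 1.

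Given $\tilde F$, put $\tilde e_i=\tilde F^{-1}\{(i-1/2)/n\}$. The empirical distribution function of these numbers is uniformly within $1/n$ of $\tilde F$. If $d_L(\tilde F,F_n^\circ)<a$ and $a+1/n\le j/n$, then (6) gives $D_j(\tilde e,e)\le a$. Theorem 2, with $a=c\ell^{-14s-5}n^{-\rho}$, now proves Corollary 3. ∎

*Corollary 2(a).* Since $\rho>1/2$, Corollary 1 provides $a_n=o(n^{-1/2})$ such that, with probability tending to one,
$$F_n(t+\bar\epsilon-a_n)-a_n\le\hat F_n(t)\le F_n(t+\bar\epsilon+a_n)+a_n .$$
Here $\bar\epsilon=O_p(n^{-1/2})$. As $F$ is continuous at $t$, the asymptotic equicontinuity of the empirical process gives
$$F_n(t+\bar\epsilon\pm a_n)-F_n(t)=F(t+\bar\epsilon\pm a_n)-F(t)+o_p(n^{-1/2}).$$
Differentiability of $F$ at $t$ completes the proof. ∎

*Corollary 2(b).* Constants may now depend on $P$. Some interval $(t-w,t+w]$ has probability at least $cw$. So Lemma 3 gives $w\le C\delta_w^{1/2}$ with probability tending to one, that is,
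$$w\le w_n:=C(\ell/n)^{s/(2s+1)}.$$
With $g=\Delta-\bar\Delta$,

$$\frac1n\sum\hat e_i^2-\frac1n\sum\epsilon_i^2=\frac1n\sum g(x_i)^2+\frac2n\sum\epsilon_ig(x_i)-\bar\epsilon^{\,2}.$$

The first and last terms are $o_p(n^{-1/2})$ because $s>1/2$.

The function $g$ lies in the class $\{\|g\|_\beta\le C,\ \|g\|_\infty\le w_n\}$, whose metric entropy at radius $\varepsilon$ in the supremum norm is at most $C\varepsilon^{-1/s}$. Symmetrisation and Dudley's entropy bound (van der Vaart and Wellner, 1996, Sections 2.2, 2.3 and 2.7) bound the expected supremum of the middle term over this class by
$$Cn^{-1/2}\int_0^{w_n}\varepsilon^{-1/(2s)}\,d\varepsilon=o(n^{-1/2}).\qquad∎$$
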